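\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\argmax}{\operatornamewithlimits{arg\,max}}

\begin{document}

\title{Near-Optimal Arm-Wise Thompson Sampling for\\Linear Semi-Bandits on Matroids with Changing Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \textit{combinatorial linear semi-bandits (CLS)}, a learner selects up to $k$ of $N$ arms with $d$-dimensional features in each of $T$ rounds.
Takemura and Ito proposed \textit{Thompson sampling (TS) with arm-wise randomization} for this problem and stated a regret bound of $\tO(d^{3/2}\sqrt{kT}+dk\sqrt{T})$.
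The best general bound, proved later for a UCB algorithm, is $\tO(d\sqrt{kT}+dk)$.
Both are vacuous when $T\le d$.
We prove that under any matroid constraint, arm-wise TS with retuned parameters has regret $\tO(d\sqrt{kT}+\min\{dk,k+Q\})$ with high probability.
Here, the \textit{turnover} $Q$ counts the arms that are replaced over time, and it is unknown to the learner.
For oblivious environments, a layered variant achieves $\tO(\sqrt{dkT}+\min\{dk,k+Q\})$ with one greedy computation per round.
This is minimax optimal for bounded mean rewards, up to logarithmic factors.
In contrast, C${}^2$UCB, its perturbed version, and round-wise TS can incur $\Omega(k\min\{d,T\})$ regret even if $Q=0$.
\end{abstract}

\section{Introduction}

Bandit problems model a learner who must trade immediate reward against information about its alternatives.
In the linear bandit (LB) problem, feature vectors allow one observation to be informative about many arms \cite{auer02,abbasi11}.
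The combinatorial linear semi-bandit (CLS) problem also lets the learner choose $k$ arms at once and observe the reward of each \cite{qin14,wen15}.
In applications such as promotion campaigns, $k$ is very large and the number of rounds $T$ is small.

Takemura and Ito \cite{takemura19} observed that standard algorithms waste such rounds when the features are clustered, because they spend all $k$ choices on one cluster.
They proposed to randomize the score of each arm independently, and their experiments showed a clear gain.
Their regret bounds do not reflect this gain.
Neither does the later bound $\tO(d\sqrt{kT}+dk)$ of Takemura \textit{et al.} \cite{takemura21}, whose additive term $dk$ is the cost of learning one direction per round.

We show that arm-wise randomization provably removes this cost under matroid constraints, which include the choice of any $k$ arms, quotas per category, and spanning trees.
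We make two contributions, summarized in Table~\ref{tab:summary}.

First, we improve the main theorem of \cite{takemura19} for the same Thompson sampling (TS) algorithm.
The term $d^{3/2}\sqrt{kT}$ becomes $d\sqrt{kT}$, and the term $dk\sqrt{T}$ becomes $\min\{dk,k+Q\}$, where $Q$ measures how many arms are replaced.
Thus, the additive term is free of $d$ in a stationary environment, and each replaced arm adds only polylogarithmic regret.
We also show that the bound stated in \cite{takemura19} can fail without the matroid assumption, and we repair the algorithm for that case.

Second, we give a layered version of the algorithm whose leading term is $\sqrt{dkT}$ in oblivious environments.
Our lower bounds show that its dependence on $d$, $k$, $T$, and $Q$ is optimal, and that no algorithm can remove the term $dk$ under general constraints.

\begin{table*}[t]
\centering
\caption{Regret bounds for CLS, up to factors polylogarithmic in the parameters, including $N$.}
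\label{tab:summary}
\begin{tabular}{llll}\toprule
Algorithm & Constraints & Environment & Regret\\ \midrule
Arm-wise TS, as stated in \cite{takemura19} & any (see Proposition~\ref{prop:fail}) & adaptive & $d^{3/2}\sqrt{kT}+dk\sqrt{T}$\\
C${}^2$UCB and PC${}^2$UCB \cite{qin14,takemura19} & any & adaptive & $d\sqrt{kT}+k\sqrt{dT}$\\
Modified C${}^2$UCB \cite{takemura21} & any & adaptive & $d\sqrt{kT}+dk$\\ \midrule
Arm-wise TS (Theorem~\ref{thm:ts}) & matroid & adaptive & $d\sqrt{kT}+\min\{dk,k+Q\}$\\
Layered arm-wise TS (Theorem~\ref{thm:layer}) & matroid & oblivious & $\sqrt{dkT}+\min\{dk,k+Q\}$\\
Lower bound (Theorem~\ref{thm:lower}) & matroid & oblivious & $\min\{kT,\sqrt{dkT}+\min\{dk,k+Q\}\}$\\ \bottomrule
\end{tabular}
\end{table*}

\section{Related Work}

UCB algorithms for CLS were given by Qin, Chen, and Zhu \cite{qin14} and Wen, Kveton, and Ashkan \cite{wen15}.
Takemura \textit{et al.} \cite{takemura21} proved the bound $\tO(d\sqrt{kT}+dk)$ and a matching lower bound.
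Their hard instances use $k2^d$ arms for the first term and replace all arms $\Omega(d)$ times for the second, so they are consistent with our results.
Kveton \textit{et al.} \cite{kveton14} studied matroid bandits without features, and Qin and Zhang \cite{qin26} studied general reward classes.
The bounds in those two works are polynomial in $N$.

For LB with finitely many arms, Auer \cite{auer02} and Chu \textit{et al.} \cite{chu11} obtained $\tO(\sqrt{dT})$ regret by splitting the data into layers, an idea that we reuse.
Jin \cite{jin26} showed that this rate is impossible for adaptively chosen features.
For LB with batches of size $k$, Chan \textit{et al.} \cite{chan21} obtained an additive term $\tO(dk)$, which decreases under geometric conditions on the features.
Ruan, Yang, and Zhou \cite{ruan21} used elimination and experimental design to show that very few batches suffice for i.i.d.\ contexts.
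With equal batch sizes, their setting corresponds to a partition matroid with identically distributed blocks and $Q=0$.
We treat all matroids and changing arms, and we need neither geometric conditions nor a design computation.

TS for LB was analyzed by Agrawal and Goyal \cite{agrawal13} and Abeille and Lazaric \cite{abeille17}.
Replacing a factor $\sqrt{d}$ by a logarithm of $N$, as we do, goes back to \cite{agrawal13}.
For semi-bandits without features, Zhang and Combes \cite{zhang21} and Huang, Hu, and Pan \cite{huang26} showed that independent sampling is inefficient under general constraints.
Proposition~\ref{prop:fail} rests on the same effect.
Our repair uses optimism in expectation, a principle also used by Kitamura, Liu, and Szepesv\'ari \cite{kitamura26}.

\section{Combinatorial Linear Semi-bandit}

\subsection{Problem Setting}

Let $k\le N$.
The set of arms $[N]=\{1,\dots,N\}$ has a fixed partition into \textit{groups}.
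Before round $t$, the environment chooses a \textit{configuration}, possibly depending on the past.
It consists of a nonempty family $S_t\subseteq\{I\subseteq[N]:|I|\le k\}$ of \textit{super arms} and a distribution $D_{t,G}$ for each group $G$.
The features $(x_t(i))_{i\in G}$ are then drawn from $D_{t,G}$, independently across groups.
Singleton groups and point masses give the model of \cite{takemura19}, so this description loses no generality.

The learner sees $S_t$ and the features, but not the groups or the distributions.
It plays $I_t\in S_t$ and observes $r_t(i)=\mu(x_t(i))+\eta_t(i)$ for $i\in I_t$, where $\mu(x)={\theta^*}^\top x$ for an unknown $\theta^*\in\mathbb{R}^d$.
The regret is $R(T)=\sum_{t\in[T]}\Delta_t$, where
\[
\Delta_t=\max_{I\in S_t}\sum_{i\in I}\mu(x_t(i))-\sum_{i\in I_t}\mu(x_t(i)).
\]

\begin{definition}
In a \textit{matroid environment}, each $S_t$ is the family of bases of a matroid, and each super arm contains at most one arm of each group.
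\end{definition}

The second condition is void for singleton groups.
Larger groups model users who arrive with menus of correlated items and receive one item each.
We call $S_t=\{I:|I|=k\}$ the \textit{top-$k$ constraint}.
The independent sets of a matroid, such as $\{I:|I|\le k\}$, are covered by adding $k$ dummy arms with zero features.

\begin{definition}
The \textit{turnover} is $Q=\sum_{t=2}^TQ_t$, where $Q_t=k$ if $S_t\ne S_{t-1}$, and otherwise
\[
Q_t=\min\Big\{k,\ \sum_G\mathrm{TV}(D_{t,G},D_{t-1,G})\Big\}.
\]
Here, $\mathrm{TV}$ is the total variation distance.
\end{definition}

For a fixed constraint and deterministic features, $Q$ is at most the number of times a feature vector is replaced.
If the configuration is fixed, then $Q=0$, even though new features may be drawn in every round.

\subsection{Assumptions on rewards and features}

We assume that $\|\theta^*\|_2\le S$ and that all features lie in $\mathcal{X}=\{x:\|x\|_2\le1,\ |\mu(x)|\le B\}$, where $0<B\le S$.
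The choice $B=S$ is always valid.
Conditionally on everything that precedes the rewards of round $t$, the noise satisfies
\begin{equation}\label{eq:noise}
\E\exp\Big(\sum_{i\in I_t}c_i\eta_t(i)\Big)\le\exp\Big(\frac{R^2}{2}\sum_{i\in I_t}c_i^2\Big)
\end{equation}
for all $c\in\mathbb{R}^N$.
This holds for independent $R$-sub-Gaussian noise.\footnote{Only a condition on each single arm is stated in \cite{takemura19}. The proofs there apply the bound of \cite{abbasi11} to the arms of a round in sequence, and the hypothesis of that bound implies \eqref{eq:noise}. Under the single-arm condition alone, H\"older's inequality gives \eqref{eq:noise} with $R\sqrt{k}$ in place of $R$.}

We call the environment \textit{oblivious} if the configurations are deterministic and the pairs $(x_t(\cdot),\eta_t(\cdot))$, $t\in[T]$, are independent of each other and of the learner's random draws.
In this case, we require \eqref{eq:noise} for every super arm, conditionally on $x_t(\cdot)$.

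\section{Motivating Examples}

\subsection{Stagnation with Fixed Features}

Let $V_t=\lambda I+\sum_{u\le t}\sum_{i\in I_u}x_u(i)x_u(i)^\top$, and let $\hat\theta_t$ be the ridge estimator before round $t$.
PC${}^2$UCB \cite{takemura19} gives an arm with feature $x$ the score $\hat\theta_t^\top x+(1+\tilde c)\alpha_t\|x\|_{V_{t-1}^{-1}}$, where $\tilde c$ is drawn uniformly from $[0,c]$ for each arm.
C${}^2$UCB is the case $c=0$.
Round-wise TS scores all arms with one sample from $\mathcal{N}(\hat\theta_t,v_t^2V_{t-1}^{-1})$.
No tuning removes the term $dk$ for these algorithms.

\begin{proposition}\label{prop:stag}
Let $d\ge2$ and $N=32d^3k$.
For each of the three algorithms and all $\lambda,\alpha_t,v_t>0$ and $c\ge0$, there is a noiseless top-$k$ instance with fixed features and $S=1$ such that $\E R(T)\ge k\min\{d,T\}/8$.
\end{proposition}

For example, if $T=d$ and $k=d^3$, these algorithms have regret $\Omega(kT)$, whereas Theorem~\ref{thm:ts} gives $\tO(k)$ for arm-wise TS.

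\subsection{Arm-Wise Randomization without a Matroid}

Theorem 1 of \cite{takemura19} is stated for arbitrary constraints.
For $d=2$, $T=k$, and $1\le\lambda\le k$, it asserts a regret of $\tO(k^{3/2})$.
The following example shows that a restriction is needed.

\begin{proposition}\label{prop:fail}
Fix $R$ and $\delta$, and let $S=1$, $d=2$, $N=2k$, and $T=k$.
There is an instance with fixed features and two super arms on which arm-wise TS, with $1\le\lambda\le k$ and the $v_t$ of \cite[Theorem 1]{takemura19}, has regret $k^2/5$ with probability $1/2-o(1)$ as $k\to\infty$.
\end{proposition}

The independent perturbations of $k$ identical arms add up to order $\sqrt{k}$, while their estimation errors add up to order $k$.
Hence, the anti-concentration lemma of \cite{abeille17} does not carry over to a whole super arm.
In a matroid, arms can be exchanged one at a time, and this obstacle disappears.

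\section{Proposed Algorithms}

Both algorithms draw an independent $g_t(i)\sim\mathcal{N}(0,1)$ for each arm and solve one linear optimization problem per round.
In a matroid environment, this problem is solved by the greedy algorithm with ties broken by index.
Neither algorithm uses $Q$.
For a failure probability $\delta\in(0,1)$, we set
\[
L=\left\lceil4\sqrt{\log\big(4NTS/(B\delta)\big)}\right\rceil .
\]

Algorithm~\ref{alg:ts} with offset $a=0$ is the arm-wise TS of \cite{takemura19}: its scores have the same law as $\tilde\theta_t(i)^\top x_t(i)$ with independent $\tilde\theta_t(i)\sim\mathcal{N}(\hat\theta_t,v^2V_{t-1}^{-1})$.
The offset $a=2$ is our repair for general constraints.

\begin{algorithm}[tb]
\caption{Arm-wise TS with offset $a$}\label{alg:ts}
\begin{algorithmic}[1]
\Require $\lambda>0$, $v>0$, and $a\in\{0,2\}$.
\State $V\gets\lambda I$ and $b\gets0$.
\For{$t=1,\dots,T$}
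\State Observe the features and $S_t$, and let $\hat\theta\gets V^{-1}b$.
\State $\hat r_t(i)\gets\hat\theta^\top x_t(i)+v\|x_t(i)\|_{V^{-1}}(a+g_t(i))$ for all $i$.
\State Play $I_t\in\argmax_{I\in S_t}\sum_{i\in I}\hat r_t(i)$.
\State Add $\sum_{i\in I_t}x_t(i)x_t(i)^\top$ to $V$.
\State Add $\sum_{i\in I_t}r_t(i)x_t(i)$ to $b$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:layer} keeps separate statistics $(V^s,b^s)$ for layers $s=0,\dots,H$, where $H=\lceil\log_2(T+1)\rceil$.
Let $\hat\mu^s(x)$ be $x^\top(V^s)^{-1}b^s$ clipped to $[-B,B]$, and define
\begin{align}
\sigma^s(x)&=\min\{2LB,\ v\|x\|_{(V^s)^{-1}}\},\label{eq:sigma}\\
w^s(x)&=\sigma^{s-1}(x)+12L\,\sigma^s(x).\nonumber
\end{align}
Each round is assigned to layer $s\in[H]$ with probability $p_s=2^{s-1}/(2^H-1)$, and layer $0$ stays empty.
A layer takes its reward estimates from the layer below.
Its choices therefore never depend on its own noise, which saves a factor of $\sqrt{d}$ in $v$.

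\begin{algorithm}[tb]
\caption{Layered arm-wise TS}\label{alg:layer}
\begin{algorithmic}[1]
\Require $\lambda>0$ and $v>0$.
\State $V^s\gets\lambda I$ and $b^s\gets0$ for $s=0,\dots,H$.
\For{$t=1,\dots,T$}
\State Observe the features and $S_t$.
\State Draw $s=s_t$ from $(p_1,\dots,p_H)$.
\State $\hat r_t(i)\gets\hat\mu^{s-1}(x_t(i))+w^s(x_t(i))(2+g_t(i))$ for all $i$.
\State Play $I_t\in\argmax_{I\in S_t}\sum_{i\in I}\hat r_t(i)$.
\State Add $\sum_{i\in I_t}x_t(i)x_t(i)^\top$ to $V^s$.
\State Add $\sum_{i\in I_t}r_t(i)x_t(i)$ to $b^s$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

We now state our bounds, and we give all proofs in the appendix.
The notation $\tO(\cdot)$ hides an absolute constant and a fixed power of $L$.
If $Q$ is random, the bounds hold with its realized value.

\begin{theorem}[Regret bound for arm-wise TS]\label{thm:ts}
Let $B=S$, $\lambda=\max\{1,dR^2L^2/S^2\}$, and $v=2LS\sqrt{\lambda}$.
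In every matroid environment, Algorithm~\ref{alg:ts} with $a\in\{0,2\}$ satisfies
\[
R(T)=\tO\Big((R\sqrt{d}+S)\sqrt{dkT}+S\min\{dk,k+Q\}\Big)
\]
with probability at least $1-\delta$.
For $a=2$ and arbitrary constraints, the bound holds with $dk$ in place of the minimum.
\end{theorem}

\begin{theorem}[Regret bound for layered arm-wise TS]\label{thm:layer}
Let $\lambda=B^2/S^2$ and $v=2L(RL+B)$.
In every oblivious matroid environment, Algorithm~\ref{alg:layer} satisfies
\[
R(T)=\tO\Big((R+B)\sqrt{dkT}+B\min\{dk,k+Q\}\Big)
\]
with probability at least $1-\delta$.
For oblivious environments with arbitrary constraints, the bound holds with $dk$ in place of the minimum.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d\ge2$, $kT\ge d$, $\bar Q\ge0$, and $R=B=1$.
For every algorithm, there are oblivious instances with $N\le dk$ of each of the following kinds.
\begin{enumerate}
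\item[(i)] Top-$k$, $Q=0$, $S=1$, and $\E R(T)\ge\sqrt{dkT}/8$.
\item[(ii)] Top-$k$, $Q\le\bar Q$, $S=\sqrt{n}$, and $\E R(T)\ge kn$, where $n=\min\{d,T,1+\lfloor\bar Q/k\rfloor\}$.
\item[(iii)] Disjoint super arms, $Q=0$, $S=1$, and $\E R(T)\ge k\min\{d,T\}/4$.
\end{enumerate}
\end{theorem}

Since $kn\ge\min\{kT,dk,k+\bar Q\}/2$, parts (i) and (ii) match the smaller of Theorem~\ref{thm:layer} and the trivial bound $2kT$.
Part (iii) shows that the matroid assumption cannot be dropped.

The main new step is Lemma~\ref{lem:key}.
The term $dk$ arises because the regret depends on confidence widths before a round, while the elliptical potential controls them after the round.
We charge the difference to the decrease of a second potential, the expected weight of a best basis under randomly thinned scores.
This potential has range $\tO(Bk)$ in every dimension, and it changes by $\tO(B)$ when an arm is replaced.

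Our results have two limitations.
First, like the lower bound of \cite{takemura21}, part (ii) lets $S/B$ grow up to $\sqrt{d}$, which costs only logarithmic factors in Theorem~\ref{thm:layer}.
If one insists on $S=B=1$, rescaling gives $k\sqrt{n}$ instead of $kn$; our bounds then still match for $Q=O(k)$, but a gap remains for larger $Q$.
Second, the powers of $L$ are large and have not been optimized.
In particular, we do not improve on \cite{takemura21} when $N$ is exponential in $d$.

\clearpage
\onecolumn
\appendix

\subsection{Preliminary}

\subsubsection{Definitions}
Let $\Lambda=4NTS/(B\delta)$, $\eps=e^{-L^2/2}\le\Lambda^{-8}$, and $W=26L^2B$.
Note that $L\ge4$, $NT\eps\le1$, and $H\le\min\{T,L^2\}$.
Let $\mathcal{F}_t$ be generated by everything before round $t$ together with the configuration of round $t$, and let $\E_t=\E[\,\cdot\mid\mathcal{F}_t]$.
We write $\hat\mu_t^s$, $\sigma_t^s$, and $w_t^s$ for these functions at the start of round $t$, and $V_t^s$ for the matrix at its end.

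We treat Algorithm~\ref{alg:ts} as having a single layer, with $s_t=H=1$, $\hat\mu_t^1(x)=\hat\theta_t^\top x$, and $w_t^1=\sigma_t^1$.
Formula \eqref{eq:sigma} gives its width, because $v\|x\|_{V^{-1}}\le v/\sqrt{\lambda}=2LB$.
For both algorithms, $w_t^s$ takes values in $[0,W]$ and is pointwise nonincreasing in $t$.
We also have $v\ge2LB$ and $\lambda\ge B^2/S^2$, so that
\begin{equation}\label{eq:det}
\log\det(V_T^s/\lambda)\le d\log(1+kT/\lambda)\le2d\log\Lambda\le dL^2/8 .
\end{equation}

\subsubsection{Known Results}
For $g\sim\mathcal{N}(0,1)$ and $u\ge0$, both $P(|g|\ge u)$ and $\E(g-u)^+$ are at most $e^{-u^2/2}$, and the hazard rate $-\frac{d}{du}\log P(|g|\ge u)$ is at most $u+1$.
For $N$ standard Gaussians, $\E\max_i|g_i|\le\sqrt{2\log(2N)}\le L$.
The next three lemmas are standard, and we include their short proofs.

Consider a matroid as in Definition 1.
Its loops are never chosen, so we delete them.
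Any two arms of one group are then parallel.
For scores $z$, the greedy algorithm scans the arms in decreasing order and takes each arm that is not spanned by its predecessors.
The result $I(z)$ is a basis of maximum weight.
Let $J_i(z)$ be the set of arms other than $i$ that are taken when $i$ is moved to the front of the order.
Define the threshold
\[
\tau_i(z)=\inf\big\{u: i\notin\mathrm{span}\{j\ne i:z_j>u\}\big\}\in[-\infty,\infty).
\]
It does not depend on $z_i$ and is nondecreasing in $z$.
Moreover, $\tau_i(z)\le u$ if and only if $i\notin\mathrm{span}\{j\ne i:z_j>u\}$.

\begin{lemma}\label{lem:matroid}
(a) If $z_i>\tau_i(z)$, then $i\in I(z)$. If $i\in I(z)$, then $z_i\ge\tau_i(z)$.
(b) We have $J_i(z)\subseteq I(z)\setminus\{i\}$, with equality if $i\in I(z)$.
The set $J_i(z)$ is disjoint from the group of $i$ and does not depend on the scores in that group.
\end{lemma}
\begin{proof}
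The predecessors of $i$ include $\{j:z_j>z_i\}$ and are included in $\{j\ne i:z_j>u\}$ for every $u<z_i$. This gives (a).
Moving $i$ to the front only enlarges the predecessor sets of the other arms, which gives the inclusion in (b).
Equality follows because all bases have the same size.
Once $i$ is first, the arms parallel to $i$ are not taken and do not affect any span.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $X_t,X_t'\in[0,b]$ be $\mathcal{F}_{t+1}$-measurable with $\E_tX_t\le\E_tX_t'$.
With probability at least $1-\delta/3$, we have $\sum_tX_t\le2\sum_tX_t'+5b\log(3/\delta)$.
\end{lemma}
\begin{proof}
The variable $z_t=(X_t-2X_t')/(5b)$ satisfies $|z_t|\le1$ and $z_t^2\le(X_t+4X_t')/(25b)$.
Hence, $\E_te^{z_t}\le1+\E_t[z_t+z_t^2]\le1$.
Apply Markov's inequality to $\exp(\sum_tz_t)$.
\end{proof}

\begin{lemma}\label{lem:ellip}
Fix a layer and omit its index. Let the sums run over all rounds $t$ and all features $x$ added to this layer in round $t$. Then,
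\begin{align}
\sum\min\{2LB,\ v\|x\|_{(V_t-xx^\top)^{-1}}\}&\le vL\sqrt{2dkT},\label{eq:after}\\
\sum\min\{2LB,\ v\|x\|_{V_{t-1}^{-1}}\}&\le vL\sqrt{2dkT}+2L^3Bdk.\label{eq:before}
\end{align}
\end{lemma}
\begin{proof}
From $1-1/u\le\log u$ and \eqref{eq:det}, we have $\sum\|x\|_{V_t^{-1}}^2=\sum_t\mathrm{tr}(I-V_t^{-1}V_{t-1})\le\log\det(V_T/\lambda)\le dL^2$.
The Cauchy-Schwarz inequality gives $\sum\|x\|_{V_t^{-1}}\le L\sqrt{dkT}$.
If $u=\|x\|^2_{(V_t-xx^\top)^{-1}}$, then $\|x\|_{V_t^{-1}}^2=u/(1+u)\ge\min\{1,u\}/2$.
Together with $2LB\le v$, this proves \eqref{eq:after}.
In a round with $V_t\preceq2V_{t-1}$, we have $\|x\|_{V_{t-1}^{-1}}\le\sqrt2\|x\|_{V_t^{-1}}$.
Every other round doubles the determinant, so there are at most $dL^2$ of them, and each contributes at most $2LBk$.
This proves \eqref{eq:before}.
\end{proof}

\subsubsection{Reduction to Accurate Estimates}

\begin{lemma}\label{lem:conf}
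In the settings of Theorems~\ref{thm:ts} and~\ref{thm:layer}, with probability at least $1-\delta/3$, we have $|\hat\mu_t^s(x_t(i))-\mu(x_t(i))|\le\sigma_t^s(x_t(i))/L$ for all $s$, $t$, and $i$.
\end{lemma}
\begin{proof}
Fix a layer, and let $\xi_t$ be the sum of $\eta_u(i)x_u(i)$ over its observations up to round $t$.
The unclipped ridge estimate at $x$ has error at most $|x^\top V_{t-1}^{-1}\xi_{t-1}|+\sqrt{\lambda}S\|x\|_{V_{t-1}^{-1}}$.
The first term vanishes if $R=0$, so let $R>0$.

For Algorithm~\ref{alg:ts}, we use the method of mixtures \cite{abbasi11}.
By \eqref{eq:noise}, $\exp(u^\top\xi_t/R-u^\top(V_t-\lambda I)u/2)$ is a supermartingale for each $u\in\mathbb{R}^d$.
Integrate over $u\sim\mathcal{N}(0,\lambda^{-1}I)$ and apply Ville's inequality.
With probability at least $1-\delta/3$, for all $t$,
\[
\|\xi_t\|_{V_t^{-1}}^2\le R^2\big(\log\det(V_t/\lambda)+2\log(3/\delta)\big)\le R^2dL^2 .
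\]
The claim follows from $RL\sqrt{d}+\sqrt{\lambda}S\le2S\sqrt{\lambda}=v/L$.

For Algorithm~\ref{alg:layer}, layer $0$ contains no noise, so fix $s\ge1$.
Condition on all features, all random draws of the learner, and the noise of the rounds with $s_t<s$.
By induction on $t$, these determine $I_t$ in every round with $s_t\le s$, because such a round uses only rewards from layers below $s$.
The noise vectors of the rounds with $s_t=s$ remain independent and satisfy \eqref{eq:noise}.
For $x=x_t(i)$, the variable $x^\top V_{t-1}^{-1}\xi_{t-1}$ is therefore a fixed linear combination of their entries, and its coefficient vector has norm at most $\|x\|_{V_{t-1}^{-1}}$.
Its absolute value exceeds $RL\|x\|_{V_{t-1}^{-1}}$ with probability at most $2\eps$.
A union bound costs $2\eps NTH\le\delta/3$.
Outside this event, the clipped estimate has error at most $\min\{2B,(RL+B)\|x\|_{V_{t-1}^{-1}}\}\le\sigma_t^s(x)/L$.
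\end{proof}

Consider the \textit{ideal run}, in which each $\hat\mu_t^s(x)$ is replaced by the nearest point within distance $\sigma_t^s(x)/L$ of $\mu(x)$.
We couple it with the actual run by using the same randomness for the learner and the environment.
By induction on $t$, the two runs coincide on the event of Lemma~\ref{lem:conf}, and they then have the same regret and turnover.
It thus suffices to prove the upper bounds for the ideal run with probability $1-2\delta/3$.
In the rest of the proofs of Theorems~\ref{thm:ts} and~\ref{thm:layer}, we consider only the ideal run.

\subsection{Lemmas for a Single Round}

Conditionally on $\mathcal{F}_t$ and $s_t$, a round of the ideal run has the following form.
We are given a configuration with super arms $\mathcal{S}$, an offset $a\in\{0,2\}$, and deterministic functions $w:\mathcal{X}\to[0,W]$ and $m:\mathcal{X}\to\mathbb{R}$ with $|m-\mu|\le w/L$.
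The features $x_i$ and Gaussians $g_i$ are drawn, and the scores are
\[
f_i=m(x_i)+w(x_i)(a+g_i).
\]
Write $\mu_i=\mu(x_i)$ and $w_i=w(x_i)$.
Let $F(z)=\max_{J\in\mathcal{S}}\sum_{i\in J}z_i$, which is convex and nondecreasing, and let $I$ be the chosen maximizer for $z=f$.
As arguments of $F$, the symbols $\mu$ and $w$ denote the vectors $(\mu_i)$ and $(w_i)$.

\begin{lemma}\label{lem:round}
\begin{enumerate}
\item[(a)] $\E\sum_{i\in I}(f_i-\mu_i)\le2L\,\E\sum_{i\in I}w_i+NW\eps$.
\item[(b)] If $a=2$, then $\E F(f)\ge\E F(\mu+w)$.
\item[(c)] If $a=0$ and the constraint is a matroid, then $\E[F(\mu)-F(f)]\le2\,\E\sum_{i\in I}w_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $f_i-\mu_i\le(1/L+2+L)w_i+W(g_i-L)^+$.
Part (b) is Jensen's inequality given the features, since $m+2w\ge\mu+w$.

For (c), let $z_i=\max\{f_i,\mu_i\}$.
Then, $F(\mu)\le F(z)\le F(f)+\sum_{i\in I(z)}(z_i-f_i)$.
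If $i\in I(z)$ and $z_i>f_i$, Lemma~\ref{lem:matroid} gives $\mu_i=z_i\ge\tau_i(z)\ge\tau_i(f)$.
Therefore,
\[
F(\mu)-F(f)\le\sum_i(\mu_i-f_i)^+\one\{\tau_i(f)\le\mu_i\}.
\]
Condition on everything except $g_i$.
The $i$-th term vanishes unless $\tau_i(f)\le\mu_i$ and $w_i>0$.
In that case, its expectation is at most $w_i\E(1/4-g_i)^+\le0.54w_i$, while $P(i\in I)\ge P(f_i>\mu_i)\ge P(g_i>1/4)\ge0.4$.
\end{proof}

For the rest of this subsection, we assume a matroid environment.

\begin{definition}
Let $\zeta_i=(|g_i|-1/L)^+$ and $p=1/(3L^2)$.
\textit{Keep} each group and each arm independently with probability $p$.
For $w:\mathcal{X}\to[0,W]$, define the thinned scores and the potential by
\[
h_i^w=\begin{cases}\mu_i+w(x_i)(a+\zeta_i)&\text{if both $i$ and its group are kept},\\-B&\text{otherwise},\end{cases}
\qquad\Psi(w)=\E F(h^w).
\]
\end{definition}

The thinning appears only in the analysis.
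The potential does not depend on the estimate $m$, and it is nondecreasing in $w$.

\begin{lemma}\label{lem:range}
For all configurations and all $w$, the value $\Psi(w)$ lies in a fixed interval of length $2LWk$.
If two configurations have the same matroid, their potentials at $w$ differ by at most $2LW\sum_G\mathrm{TV}(D_G,D_G')$.
\end{lemma}
\begin{proof}
Every thinned score lies in $[-W,W(3+\max_j|g_j|)]$.
Thus, $-kW\le\Psi(w)\le(3+L)kW$, and $4+L\le2L$.
For the second claim, couple $D_G$ and $D_G'$ maximally, independently across groups, and use the same Gaussians and the same thinning.
A super arm has at most one arm in each group.
Hence, each group whose features differ changes $F$ by at most $W(4+\max_j|g_j|)$.
The Gaussians are independent of the coupling, and taking expectations completes the proof.
\end{proof}

For a set $J$ of arms, let $w[J]$ be the width function after the features $(x_j)_{j\in J}$ are added to the current layer.
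We use only two facts: $w[J]$ is determined by these features, and $0\le w[J']\le w[J]\le w$ for $J\subseteq J'$.

\begin{lemma}\label{lem:key}
We have
\[
\E\sum_{i\in I}\big(w-w[I\setminus\{i\}]\big)(x_i)\le18e^7L^6\,\E\big[\Psi(w)-\Psi(w[I])\big]+2NW\eps ,
\]
where the expectation that defines $\Psi(w[I])$ is over fresh random variables, with the function $w[I]$ held fixed.
\end{lemma}

The proof has three steps.
The first combines the sprinkling argument of Bollob\'as and Thomason \cite{bollobas87} with thresholds taken from a random sample, as in Karger, Klein, and Tarjan \cite{karger95}.
The third is a leave-one-out argument in the style of Bousquet and Elisseeff \cite{bousquet02}.

\begin{proof}
For an arm $i$, let $G$ be its group and $x_G$ the features of that group.
Let $\tilde P$ denote probability conditionally on $x_G$ and on $G$ being kept.
Define
\[
q_i=q_i(x_G)=\min\{u\ge-B:\tilde P(\tau_i(h^w)\le u)\ge1/2\}.
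\]

\textit{Step 1: the actual threshold is rarely below $q_i$.}
We show that the event $E_i=\{\max\{\tau_i(f),-B\}<q_i\}$ has probability at most $\eps$.
For $y\ge0$, we have $P(\zeta_j>y)=2P(g_j-1/L>y)$, and for $y<0$, we have $P(g_j-1/L>y)\ge0.4$.
Since $f_j\ge\mu_j+w_j(a+g_j-1/L)$, it follows that for every $j$ and $u$,
\begin{equation}\label{eq:dom}
P\big(\mu_j+w_j(a+\zeta_j)>u\mid x_j\big)\le3P(f_j>u\mid x_j).
\end{equation}

Fix $x_G$ and $u\ge-B$.
Because the arms of a group are parallel, the event $\tau_i(z)\le u$ is a decreasing function of the following indicators: $\one\{z_j>u\}$ for $j\in G\setminus\{i\}$, and $\one\{\max_{j\in G'}z_j>u\}$ for the other groups $G'$.
These indicators are independent both for $z=f$ under $P(\cdot\mid x_G)$ and for $z=h^w$ under $\tilde P$.

The mean of each indicator for $h^w$ is at most $3p=L^{-2}$ times its mean for $f$.
For the first kind, this follows from \eqref{eq:dom}.
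For the second kind, condition on $x_{G'}$.
If $G'$ is kept, its thinned scores exceed $u$ independently, with probabilities at most $3pP(f_j>u\mid x_j)\le P(f_j>u\mid x_j)$.
Keeping $G'$ contributes a further factor $p$.

Consequently, the coordinatewise maximum of $L^2$ independent copies of the indicator vector for $h^w$ is stochastically dominated by the indicator vector for $f$.
If a decreasing event holds for this maximum, it holds for every copy.
Therefore,
\[
P(\tau_i(f)\le u\mid x_G)\le\tilde P(\tau_i(h^w)\le u)^{L^2}.
\]
For $-B\le u<q_i$, the right-hand side is at most $2^{-L^2}\le\eps$.
If $q_i>-B$, letting $u\uparrow q_i$ gives $P(E_i\mid x_G)\le\eps$.
If $q_i=-B$, the event $E_i$ is empty.

\textit{Step 2: shrinking the widths decreases the potential.}
Define the events
\[
A_i=\{\mu_i+w_i(a+|g_i|+1/L)\ge q_i\},\qquad
A_i'=\{\zeta_i\ge1,\ \mu_i+(1-L^{-2})w_i(a+\zeta_i)>q_i\},
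\]
and let $\pi_i(x_G)$ and $\rho_i(x_G)$ be their respective probabilities given $x_G$.
We claim that
\begin{equation}\label{eq:tail}
\pi_i\le e^7\rho_i+\eps\qquad\text{whenever }w_i>0 .
\end{equation}
Let $y=(q_i-\mu_i)/w_i-a$, so that $\pi_i=P(|g_i|\ge y-1/L)$.
If $y>L+1$, then $\pi_i\le\eps$.
Otherwise, let $y'=\max\{y,1\}$.
Since $(a+y')/(L^2-1)\le(L+3)/(L^2-1)\le2/L$, the event $|g_i|>y'+3/L$ implies both $\zeta_i\ge1$ and $(1-L^{-2})(a+\zeta_i)>a+y$.
Thus, $\rho_i\ge P(|g_i|>y'+3/L)$.
If $y\le1$, this is at least $P(|g_i|>2)\ge e^{-7}$.
If $1<y\le L+1$, the hazard rate on $[y-1/L,y+3/L]$ is at most $L+3$, so $\pi_i/\rho_i\le e^{4(L+3)/L}\le e^7$.
This proves \eqref{eq:tail}.

Now fix any deterministic $w'$ with $0\le w'\le w$, and let $w''=w-(w-w')/L^2$.
Then, $w'\le w''\le w$ and $w''\ge(1-L^{-2})w$.
Evaluating $h^w$ on the basis $I(h^{w''})$, we obtain
\[
\Psi(w)-\Psi(w')\ge\Psi(w)-\Psi(w'')\ge\E\sum_{i\in I(h^{w''})}\big(h_i^w-h_i^{w''}\big),
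\]
where every summand is nonnegative.
Given $x_G$, the three events
\[
\{G\text{ is kept and }\tau_i(h^w)\le q_i\},\qquad\{i\text{ is kept}\},\qquad A_i'
\]
are independent, with probabilities at least $p/2$, $p$, and $\rho_i$.
When all three occur, $h_i^{w''}>q_i\ge\tau_i(h^w)\ge\tau_i(h^{w''})$.
Then, $i\in I(h^{w''})$, and its summand is at least $(w-w')(x_i)/L^2$.
Using $p^2/(2L^2)=1/(18L^6)$ and \eqref{eq:tail}, we obtain
\begin{equation}\label{eq:drop}
\sum_i\int(w-w')(x_i')\,\pi_i(x_G')\,dD_G(x_G')\le18e^7L^6\big(\Psi(w)-\Psi(w')\big)+NW\eps .
\end{equation}
The functions $\pi_i$ do not depend on $w'$.

\textit{Step 3: leaving one group out.}
Suppose that $i\in I$ and that $E_i$ does not occur.
Then, $\max\{f_i,-B\}\ge\max\{\tau_i(f),-B\}\ge q_i$.
Both $f_i$ and $-B$ are at most $\mu_i+w_i(a+|g_i|+1/L)$, so $A_i$ occurs.
With $J_i=J_i(f)$, Lemma~\ref{lem:matroid}(b) gives
\[
\one\{i\in I\}\big(w-w[I\setminus\{i\}]\big)(x_i)\le W\one\{E_i\}+\one\{A_i\}\big(w-w[J_i]\big)(x_i).
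\]
The function $w[J_i]$ depends only on the other groups, so it is independent of $(x_G,g_i)$.
The expectation of the last term thus equals
\[
\E\int\big(w-w[J_i]\big)(x_i')\,\pi_i(x_G')\,dD_G(x_G')
\le\E\int\big(w-w[I]\big)(x_i')\,\pi_i(x_G')\,dD_G(x_G'),
\]
where the inequality uses $J_i\subseteq I$.
We sum over $i$, use Step 1, and apply \eqref{eq:drop} to each realization $w'=w[I]$.
\end{proof}

\subsection{Bounding the Total Width}

\begin{lemma}\label{lem:width}
Let $Y_t=\sum_{i\in I_t}\sigma_t^{s_t}(x_t(i))$.
For both algorithms, we always have $\sum_tY_t=\tO(v\sqrt{dkT}+Bdk)$.
In a matroid environment, we also have $\sum_tY_t=\tO(v\sqrt{dkT}+B(k+Q))$ with probability at least $1-\delta/3$.
\end{lemma}
\begin{proof}
The first bound is \eqref{eq:before} summed over the layers.
For the second, let
\[
Y_t'=\sum_{i\in I_t}\min\big\{2LB,\ v\|x_t(i)\|_{(V_t^{s_t}-x_t(i)x_t(i)^\top)^{-1}}\big\}\le Y_t .
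\]
By \eqref{eq:after}, $\sum_tY_t'\le HvL\sqrt{2dkT}$.
Let $\Psi_t$ be the potential for the configuration of round $t$, and let $U_t=\Psi_t(w_t^{s_t})-\Psi_t(w_{t+1}^{s_t})\in[0,2LWk]$.
Adding features to layer $s$ decreases $w^s$ by at least as much as it decreases $\sigma^s$.
Hence, Lemma~\ref{lem:key} gives
\[
\E_t[Y_t-Y_t']\le\E_t\big[18e^7L^6U_t+2NW\eps\big].
\]
Both variables are nonnegative and bounded by $\tO(Bk)$.
By Lemma~\ref{lem:transfer}, $\sum_t(Y_t-Y_t')=\tO(\sum_tU_t+Bk)$ with probability at least $1-\delta/3$.
Finally, for each layer $s$, Lemma~\ref{lem:range} shows that on every sample path,
\[
\sum_{t=1}^T\big(\Psi_t(w_t^s)-\Psi_t(w_{t+1}^s)\big)
=\Psi_1(w_1^s)-\Psi_T(w_{T+1}^s)+\sum_{t=2}^T\big(\Psi_t(w_t^s)-\Psi_{t-1}(w_t^s)\big)\le2LW(k+Q).
\]
Every term on the left is nonnegative, so $\sum_tU_t\le2HLW(k+Q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ts}}

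In the notation for a single round, $\Delta_t=\big(F(\mu)-F(f)\big)+\sum_{i\in I}(f_i-\mu_i)$.
We bound the second term by Lemma~\ref{lem:round}(a).
For the first term, we use part (b) if $a=2$ and part (c) if $a=0$.
This gives
\[
\E_t\Delta_t\le\E_t\big[(2L+2)Y_t+NW\eps\big].
\]
Since $0\le\Delta_t\le2Bk$ and $0\le Y_t\le2LBk$, Lemma~\ref{lem:transfer} shows that $R(T)=\tO(\sum_tY_t+Bk)$ with probability at least $1-\delta/3$.
The theorem follows from Lemma~\ref{lem:width}, $B=S$, and $v\le2L(S+RL\sqrt{d})$. \qed

\subsection{Proof of Theorem~\ref{thm:layer}}

Layer $s$ relies on the estimates of layer $s-1$, so we must bound $\sigma^{s-1}$ on the arms that layer $s$ chooses.
We use a recursion over the layers, similar in spirit to the recursion over epochs in \cite{simchi22}.

Fix $t$.
Let $f^s$ and $I^s$ be the scores and the super arm that result if $s_t=s$.
For a function $\phi$ on $\mathcal{X}$, write $\phi(J)=\sum_{i\in J}\phi(x_t(i))$.
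Define
\[
Z_s^{opt}=\E_t[F(f^s)-F(\mu)],\qquad Z_s^{reg}=\E_t[F(\mu)-\mu(I^s)],\qquad Z_s=Z_s^{opt}+Z_s^{reg}.
\]
We have $Z_s^{reg}\ge0$ by definition and $Z_s^{opt}\ge0$ by Lemma~\ref{lem:round}(b).
Part (a) of the same lemma gives
\begin{equation}\label{eq:rec}
Z_s\le2L\,\E_t\sigma_t^{s-1}(I^s)+24L^2\,\E_t\sigma_t^s(I^s)+NW\eps .
\end{equation}
For $s\ge2$, we use $12L\sigma_t^{s-1}\le w_t^{s-1}$, the feasibility of $I^s$, and part (b) for layer $s-1$ to obtain
\[
12L\,\E_t\sigma_t^{s-1}(I^s)\le\E_t\big[F(\mu+w_t^{s-1})-\mu(I^s)\big]\le Z_{s-1}^{opt}+Z_s^{reg}\le Z_{s-1}+Z_s .
\]
For $s=1$, we use $\sigma_t^0(I^1)\le2LBk$ and $p_1\le1/T$.
Let $Z=\sum_sp_sZ_s$.
Since $p_s=2p_{s-1}$ and $\sum_sp_s\E_t\sigma_t^s(I^s)=\E_tY_t$, averaging \eqref{eq:rec} yields
\[
Z\le\frac{2Z+Z}{6}+\frac{4L^2Bk}{T}+24L^2\,\E_tY_t+NW\eps .
\]
Therefore,
\[
\E_t\Delta_t=\sum_sp_sZ_s^{reg}\le Z\le\E_t\Big[48L^2Y_t+\frac{8L^2Bk}{T}+2NW\eps\Big].
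\]
By Lemma~\ref{lem:transfer}, $R(T)=\tO(\sum_tY_t+Bk)$ with probability at least $1-\delta/3$.
Lemma~\ref{lem:width} with $v=2L(RL+B)$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

(i) We follow the argument of \cite{auer02b}.
Take $k$ copies of each basis vector $e_j$ and independent standard Gaussian noise.
Let $\gamma=\frac12\sqrt{d/(kT)}$, and let $\E^j$ and $\E^0$ refer to $\theta^*=\gamma e_j$ and $\theta^*=0$.
If $n_j$ counts the chosen copies of $e_j$, Pinsker's inequality gives $\E^jn_j\le\E^0n_j+\frac{\gamma kT}{2}\sqrt{\E^0n_j}$.
As $\sum_jn_j=kT$, the average of the right-hand side over $j$ is at most $kT(1/d+1/4)\le3kT/4$.
For some $j$, the expected regret is thus at least $\gamma kT/4=\sqrt{dkT}/8$.

(ii) We adapt the instance of \cite{takemura21}.
In round $t$, offer $k$ copies each of $e_{\min\{t,n\}}$ and $-e_{\min\{t,n\}}$, without noise.
Then, $Q=(n-1)k\le\bar Q$.
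Let the first $n$ entries of $\theta^*$ be independent uniform signs and the others zero.
In each round $t\le n$, the best super arm earns $k$.
The learner earns $0$ in expectation, because the $t$-th sign is independent of its observations.

(iii) Let there be $d$ disjoint super arms, where the $j$-th consists of $k$ copies of $e_j$.
Let $\theta^*=e_{j^*}$ for a uniformly random $j^*$, without noise.
Until the learner plays super arm $j^*$, it behaves as if $\theta^*=0$.
The probability that it does so within the first $t$ rounds is therefore at most $t/d$.
The expected regret is at least
\begin{equation}\label{eq:search}
k\sum_{t\le\min\{d,T\}}(1-t/d)\ge k\min\{d,T\}\,\frac{d-1}{2d}\ge\frac{k\min\{d,T\}}{4},
\end{equation}
which completes the proof. \qed

\subsection{Proofs of Propositions~\ref{prop:stag} and~\ref{prop:fail}}

\begin{proof}[Proof of Proposition~\ref{prop:stag}]
Let cluster $j\in[d]$ consist of $32d^2k$ copies of $\nu_je_j$, where $\nu_j=(1-1/(2d))^j\ge1/2$.
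Round-wise TS almost surely gives distinct scores to distinct clusters, so it plays one cluster per round.
For $\theta^*=e_{j^*}$ with uniformly random $j^*$, the argument for \eqref{eq:search} gives regret at least $k\min\{d,T\}/8$.

For C${}^2$UCB and PC${}^2$UCB, let $\theta^*=e_d$.
Let $t<d$, and suppose that no arm of clusters $t,\dots,d$ was chosen before round $t$.
An arm in cluster $j\ge t$ then has the score $(1+\tilde c)\alpha_t\nu_j/\sqrt{\lambda}$.
An arm of cluster $t$ beats all arms of later clusters if $1+\tilde c>(1+c)(1-1/(2d))$, which has probability at least $1/(2d)$.
The number of such arms is binomial with mean at least $16dk$.
By the Chernoff bound, it is at least $k$ except with probability $e^{-2d}$, and then no later cluster is chosen in round $t$.
By induction, with probability at least $1-de^{-2d}\ge0.9$, cluster $d$ is not chosen in the first $\min\{d-1,T\}$ rounds.
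Each of these rounds costs at least $k/2$, and $0.45\min\{d-1,T\}\ge\min\{d,T\}/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let the two super arms consist of $k$ copies of $e_1$ and $k$ copies of $e_2$.
Let $\theta^*=(3/5,4/5)^\top$, without noise.
The parameter in \cite{takemura19} is $v_t=R\sqrt{2\log(4NT(1+kt/\lambda)/\delta)}+\sqrt{\lambda}$, so each score has variance at most $v_t^2/\lambda=O(\log k)$.
By symmetry, the first super arm is played in round $1$ with probability $1/2$.
As long as only this super arm has been played, each of its arms has mean score at least $\frac35k/(k+\lambda)\ge3/10$, and the other arms have mean score $0$.
The difference between the two total scores is then Gaussian with mean at least $3k/10$ and variance $O(k\log k)$.
It is negative with probability $\exp(-\Omega(k/\log k))$.
By a union bound, the first super arm is played in all $T=k$ rounds with probability $1/2-o(1)$, and each round costs $k/5$.
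\end{proof}

\end{document}
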